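# Cross-Learning in Dueling Bandits: A Square-Root Law for Shared Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

A pair of alternatives that has been produced for comparison can often be judged by many users, or on many criteria, at little extra cost. For bandits with numerical rewards, such cross-learning removes the polynomial dependence on the number of users. We determine what it achieves for pairwise preferences, with $K$ arms and $D$ users. Previous guarantees for finding every user's Condorcet winner scale as $K\min(D,K)$. We show that the correct scale is $Q=K\min(\sqrt D,K)$. If $D\ge K^c$ for a fixed $c>0$, then identifying all winners with margin $\Delta$ and error probability $\delta$ takes $\Theta(Q\log(D/\delta)/\Delta^2)$ duels. When users arrive online and have stochastically transitive preferences, the minimax regret over $T$ rounds is $\tilde\Theta(\sqrt{QT})$, which is $\tilde\Theta(D^{1/4}\sqrt{KT})$ for $D\le K^2$. These lower bounds hold even for Bradley–Terry users. If only the existence of Condorcet winners is assumed, the minimax regret rises to $\tilde\Theta(\sqrt{K\min(D,K)T})$. Thus transitivity, which does not change the polynomial rate for one user, changes it when duels are shared.

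## 1 Introduction

In many applications of preference learning, producing a pair of alternatives costs more than collecting opinions about it. Two responses of a language model can be generated once and then compared for accuracy, safety and tone. Two prototypes can be built once and shown to a whole panel. The learner may want a separate best alternative for every criterion or panel member, and would like each comparison to serve many of them.

With numerical rewards, this kind of sharing is almost perfect. Pulling each of $K$ arms $O(\epsilon^{-2}\log(KD/\delta))$ times finds an $\epsilon$-optimal arm for each of $D$ users. In the online setting, Balseiro et al. (2019) showed that cross-learning reduces the regret from $\tilde O(\sqrt{DKT})$ to $\tilde O(\sqrt{KT})$.

For dueling bandits, the best possible gain has been unknown. The difficulty is that a duel may be informative for a user only when both arms are among that user's favorites. Treating users separately costs about $KD$ comparisons, and comparing all pairs costs about $K^2$. Ahmed and Ghasemi (2026) run one elimination tournament per user and apply each duel to all of them, but their guarantee remains linear in $D$. The single-user lower bound is only of order $K$.

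We settle this question. The optimal dependence on $D$ is a square root, so neither perfect sharing nor separate learning gives the right rate. Throughout, we write
$$
Q=K\min(\sqrt D,K),\qquad \tau=1+\frac{\ln K}{\ln(2D)} .
$$
The factor $\tau$ is at most $1+\log_2K$, and it is bounded by a constant when $D\ge K^c$.

**Contributions.**

- **Lower Bounds:** Finding all winners requires $\Omega(Q\log(D/\delta)/(\tau\Delta^2))$ duels, and regret $\Omega(\sqrt{QT/\tau})$ is unavoidable. Both bounds hold for Bradley–Terry users.
- **Optimal Identification:** A greedy choice of pairs finds all winners with $O(Q\log(KD/\delta)/\Delta^2)$ duels, without any transitivity assumption. For $D\ge K^c$, this is optimal up to a constant depending only on $c$.
- **Regret with Cross-Learning:** Under stochastic transitivity, a second algorithm has regret $O(\sqrt{QT\log(KDT)})$ for every arrival sequence. Without transitivity, we prove that sharing gives no polynomial improvement when $D\le K$.

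## 2 Related Work

**Dueling Bandits with One User.** Yue et al. (2012) introduced the problem under the transitivity conditions used here. The Beat-the-Mean algorithm of Yue and Joachims (2011) scores each arm against a random surviving opponent, and our second algorithm uses this score. Noisy maximum selection was studied by Feige et al. (1994) and Falahatgar et al. (2017). Condorcet winner identification was studied by Haddenhorst et al. (2021) and Saad et al. (2026). Regret $\tilde O(\sqrt{KT})$ is attainable without transitivity (Dudík et al., 2015; Saha and Gaillard, 2022).

**Several Users, Criteria or Contexts.** Cross-learning with numerical rewards was studied by Balseiro et al. (2019) and Schneider and Zimmert (2023). In contextual dueling bandits (Dudík et al., 2015; Saha and Krishnamurthy, 2022), only the current context gives feedback. Bhatia et al. (2020) learn one compromise distribution from passively collected comparisons on several criteria. The closest work is that of Ahmed and Ghasemi (2026). As a step toward maximizing Nash welfare, they identify all users' winners from shared duels, with the bound
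$$
O\!\left(\frac{KD\log K}{\Delta^2}\Big(\log\log\frac1\Delta+\log\frac D\delta\Big)\right).
$$
Our first algorithm keeps their parallel elimination scheme and adds a rule for choosing the pair.

**Techniques.** Counting the pairs inside candidate sets is classical in parallel maximum finding (Valiant, 1975). Our hard instances use the polynomial designs of Kautz and Singleton (1964) and Nisan and Wigderson (1994), together with change-of-measure arguments (Auer et al., 2002; Kaufmann et al., 2016). Our second algorithm coordinates samples through common randomness, as in Broder (1997). It reuses stored feedback in the manner of Joulani et al. (2013).

## 3 Preliminaries

This section defines the feedback model, the two learning objectives and the classes of preferences.

### 3.1 Problem Definition

There are $K\ge4$ arms and $D\ge1$ users. User $d$ prefers arm $a$ to arm $b$ with probability $\frac12+M_d(a,b)$, where $M_d$ is an unknown skew-symmetric matrix. A *duel* $(a,b)$ returns a vector $y\in\{0,1\}^D$ with $\mathbb E\,y[d]=\frac12+M_d(a,b)$. Given the pair, this vector is independent of the past. Our lower bounds hold with independent coordinates, and our upper bounds allow any correlation among the coordinates.

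Each user has a *Condorcet winner* $a_d^*$, meaning that $M_d(a_d^*,a)\ge0$ for every $a$. The *gap* of arm $a$ is $g_d(a)=M_d(a_d^*,a)$. An arm is *$\epsilon$-optimal* for $d$ if its gap is at most $\epsilon$.

**Identification.** The learner chooses duels adaptively, stops, and outputs one arm per user. It is *$\delta$-correct* if, with probability at least $1-\delta$, every output is that user's winner. Its cost is the number of duels.

**Regret with Cross-Learning.** In round $t$, a user $c_t$ arrives. The learner sees $c_t$, plays a duel $(a_t,b_t)$, and observes the whole feedback vector. It is charged only for the arriving user:
$$
R_T=\mathbb E\sum_{t=1}^T\frac{g_{c_t}(a_t)+g_{c_t}(b_t)}2 .
$$

### 3.2 Preference Models

We use the following two assumptions separately.

**Assumption 3.1 (Margin).** For every user $d$ and every $a\ne a_d^*$, we have $g_d(a)\ge\Delta>0$.

**Assumption 3.2 (Stochastic transitivity).** Each user has a total order on the arms, headed by $a_d^*$, such that $a\succeq b\succeq c$ implies $M_d(a,b)\ge0$ and
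$$
\max\{M_d(a,b),M_d(b,c)\}\le M_d(a,c)\le M_d(a,b)+M_d(b,c).
$$

These two inequalities are known as strong stochastic transitivity and the stochastic triangle inequality.

A *Bradley–Terry* user has scores $u_d(a)$ and prefers $a$ to $b$ with probability $\sigma(u_d(a)-u_d(b))$, where $\sigma(x)=1/(1+e^{-x})$. Such a user satisfies Assumption 3.2, because $\sigma-\frac12$ vanishes at zero and is increasing and concave on $[0,\infty)$.

## 4 Dueling Bandits with Shared Comparisons

We first state the lower bounds and then present two algorithms that match them. Complete proofs are in Appendix A.

### 4.1 Hardness Results

**Theorem 4.1.** Let $\Delta\le1/4$ and $\delta\le1/64$. Consider the Bradley–Terry instances that satisfy Assumption 3.1 and whose scores lie in an interval of length $\frac12\ln D+3$. Any learner that is $\delta$-correct on this class uses, on some instance in the class,
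$$
\Omega\!\left(\frac{Q}{\tau\Delta^2}\ln\frac D\delta\right)
$$
duels in expectation. The same bound holds for the class in which each user has a total order and $M_d(a,b)=\Delta$ whenever $a\succ b$.

Taking $\Delta=2\epsilon$ gives the corresponding bound for finding $\epsilon$-optimal arms.

**Theorem 4.2.** In each statement below, arrivals are independent and uniform on a known set of users.

(a) If $T\ge Q$, every learner has $R_T=\Omega(\sqrt{QT/\tau})$ on some Bradley–Terry instance.

(b) Let $\Delta\le1/4$. Suppose a learner has $R_T=o(T^\alpha)$ for every $\alpha>0$ on every Bradley–Terry instance. Then $\liminf_T R_T/\ln T=\Omega(Q/(\tau\Delta))$ on some such instance with margin $\Delta$.

(c) If $T\ge K\min(D,K)$, every learner has $R_T=\Omega(\sqrt{K\min(D,K)T})$ on some instance in which each user has a unique Condorcet winner.

*Proof Sketch.*

**Intuition:** Give each user a set of $s$ favorite arms that beat all other arms by a wide margin. Only duels inside this set say much about the user's winner. About $s/\Delta^2$ such duels are needed for each user. The favorite sets should therefore be large, while few of them should contain any given pair.

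**Hard Instance Construction:** For $D\le K^2$, choose a prime $q$ of order $\sqrt D$. Users are points of $\mathbb F_q^2$, and arms are polynomials of degree $O(\tau)$. A user's favorites are the polynomials whose graphs pass through that point. Each user then has about $K/q$ favorites, and any two arms are common favorites of only $O(\tau)$ users.

**Information Analysis:** The users jointly need about $q^2\cdot(K/q)/\Delta^2$ informative observations, and each duel supplies $O(\tau)$ of them. The factor $\ln D$ in Theorem 4.1 arises because the users' winners remain independent under the posterior, so their error probabilities add up. For Theorem 4.2(c), each user instead has an apparent winner whose defeat can be detected only by dueling it. Those duels help no other user.

### 4.2 Greedy-Knockout Algorithm

Algorithm 1 keeps a candidate set for each user and always compares the pair that lies in the most candidate sets. While the sets are large, some pair lies in many of them. Once the sets are small, few eliminations remain.

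---

**Algorithm 1: Greedy-Knockout**

**Require:** margin $\Delta$ and confidence $\delta$.

1. Set $S_d\leftarrow[K]$ for all $d$, and set $n\leftarrow\lceil\ln(KD/\delta)/(2\Delta^2)\rceil$.
2. While some $S_d$ has at least two arms:
   - Choose distinct arms $a,b$ that maximize $|\{d:\{a,b\}\subseteq S_d\}|$.
   - Play the duel $(a,b)$ a total of $n$ times.
   - For each $d$ with $\{a,b\}\subseteq S_d$, delete from $S_d$ the arm that $d$ preferred less often. Break ties arbitrarily.
3. Output the remaining arm of each $S_d$.

---

**Theorem 4.3.** Algorithm 1 selects at most $\min\{2K\sqrt D+1,\binom K2\}$ pairs. Under Assumption 3.1, it is $\delta$-correct and uses
$$
O\!\left(\frac Q{\Delta^2}\ln\frac{KD}\delta\right)
$$
duels. If $\Delta$ is unknown but $|M_d(a,b)|\ge\Delta$ for all $d$ and all $a\ne b$, a sequential version of the algorithm has the following guarantee. With probability at least $1-\delta$, it finds all winners using $O\big(Q\Delta^{-2}[\ln(KD/\delta)+\ln\ln(e/\Delta)]\big)$ duels.

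The last statement is in the setting of Ahmed and Ghasemi (2026). It replaces the factor $D$ in their identification bound by $\min(\sqrt D,K)$.

### 4.3 Shared-List Elimination Algorithm

In the regret problem, the learner cannot freely choose the most widely shared pair, because that pair may be poor for the arriving user. Algorithm 2 therefore plays only pairs from the arriving user's candidate set. Sharing comes from common random lists of opponents. Large candidate sets are all served by short lists, and small candidate sets request few entries.

---

**Algorithm 2: Shared-List Elimination**

**Require:** confidence levels $\delta_1,\delta_2,\dots$

Set $\rho=7/6$, $\epsilon_r=2^{-r-1}$ and $n_r=\lceil72\epsilon_r^{-2}\ln(4DK^2/\delta_r)\rceil$.

**Shared lists.** For each epoch $r\ge1$, size class $j\ge0$ with $\rho^j\le K$, and arm $a$, let $L(r,j,a)$ be a list of $\lceil2n_rK\rho^{-j}\rceil$ independent uniform arms. *Playing* an entry $b$ of this list means dueling $(a,b)$ and storing the feedback vector with the entry. No entry is played twice.

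**Procedure of user $d$.** Start with $S=[K]$ and $r=1$. While $|S|>1$:

1. Set $j\leftarrow\lfloor\log_\rho|S|\rfloor$.
2. For each $a\in S$, request the first $n_r$ entries of $L(r,j,a)$ that lie in $S$, or all such entries if there are fewer. Set $\hat\mu(a)\leftarrow n_r^{-1}\sum(y[d]-\frac12)$, where the sum is over these entries.
3. Set $S'\leftarrow\{a\in S:\hat\mu(a)\ge\max_{b\in S}\hat\mu(b)-\epsilon_r/6\}$.
4. If $|S'|>|S|/\rho$, end the epoch by setting $r\leftarrow r+1$. In either case, set $S\leftarrow S'$.

**Round $t$.** Advance the procedure of user $c_t$ on stored feedback until it requests an unplayed entry, and play that entry. If only one arm $a$ remains, play $(a,a)$.

---

For identification, we run each user's procedure until it completes epoch $r_0=\lceil\log_2(1/\epsilon)\rceil$ or has one arm left, playing entries on demand. We then output any remaining arm for that user.

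**Theorem 4.4.** Suppose Assumption 3.2 holds.

(a) Let $\epsilon\le1/2$ and $\delta_r=\delta\,2^{r-r_0-1}$. The identification version uses $O(Q\epsilon^{-2}\ln(KD/\delta))$ duels. With probability at least $1-\delta$, it outputs an $\epsilon$-optimal arm for every user.

(b) Let $\delta_r=2^{-r}/T$. For every arrival sequence, including adaptively chosen ones,
$$
R_T=O\!\left(\sqrt{QT\ln(KDT)}\right).
$$
If Assumption 3.1 also holds, the same algorithm has $R_T=O(Q\ln(KDT/\Delta)/\Delta)$.

**Remaining Gaps.** For $D\ge K^c$, the identification bounds and the coefficient of $\ln T$ are tight up to constants. The minimax regret bounds then differ by a factor $O(\sqrt{\ln(KDT)})$. For smaller $D$, all bounds match up to logarithmic factors, but we do not determine the exact order. Some correction such as $\tau$ is necessary: when $K\ge D2^D$, Algorithm 1 selects only $O(K\log(2D))$ pairs (Appendix A.2). The bound in Theorem 4.2(c) is also tight up to logarithms (Appendix A.4).

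**Bounded Scores.** Suppose Bradley–Terry scores lie in an interval of length $B\ge3$. The cost of identification is then $\tilde\Theta(K\min(e^B,\sqrt D,K)/\Delta^2)$, as shown in Appendix A.4. Sharing is therefore nearly perfect for constant $B$, and the square-root law takes over at $B\approx\frac12\ln D$.

## 5 Conclusion

Sharing duels among $D\le K^2$ users makes identification about $\sqrt D$ times as costly as it is for one user. Under stochastic transitivity, the corresponding factor in minimax regret is $D^{1/4}$. Without transitivity, it is $\sqrt{\min(D,K)}$. Two questions remain open: the exact logarithmic factors when $D$ is subpolynomial in $K$, and the effect of comparing more than two arms at once.

## References

- M. H. Ahmed and M. Ghasemi. Multi-user dueling bandits: A fair approach using Nash social welfare. arXiv:2605.01961, 2026.
- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
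- S. Balseiro, N. Golrezaei, M. Mahdian, V. Mirrokni, and J. Schneider. Contextual bandits with cross-learning. *NeurIPS*, 2019.
- K. Bhatia, A. Pananjady, P. Bartlett, A. Dragan, and M. Wainwright. Preference learning along multiple criteria: A game-theoretic perspective. *NeurIPS*, 2020.
- A. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.
- M. Dudík, K. Hofmann, R. Schapire, A. Slivkins, and M. Zoghi. Contextual dueling bandits. *COLT*, 2015.
- M. Falahatgar, A. Orlitsky, V. Pichapati, and A. T. Suresh. Maximum selection and ranking under noisy comparisons. *ICML*, 2017.
- U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.
- B. Haddenhorst, V. Bengs, and E. Hüllermeier. Identification of the generalized Condorcet winner in multi-dueling bandits. *NeurIPS*, 2021.
- P. Joulani, A. György, and C. Szepesvári. Online learning under delayed feedback. *ICML*, 2013.
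- E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
- W. Kautz and R. Singleton. Nonrandom binary superimposed codes. *IEEE Trans. Inf. Theory*, 1964.
- N. Nisan and A. Wigderson. Hardness vs randomness. *JCSS*, 1994.
- E. M. Saad, V. Thuot, and N. Verzelen. The sampling complexity of Condorcet winner identification in dueling bandits. arXiv:2603.15189, 2026.
- A. Saha and P. Gaillard. Versatile dueling bandits: Best-of-both world analyses for learning from relative preferences. *ICML*, 2022.
- A. Saha and A. Krishnamurthy. Efficient and optimal algorithms for contextual dueling bandits under realizability. *ALT*, 2022.
- J. Schneider and J. Zimmert. Optimal cross-learning for contextual bandits with unknown context distributions. *NeurIPS*, 2023.
- L. Valiant. Parallelism in comparison problems. *SIAM J. Comput.*, 1975.
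- Y. Yue, J. Broder, R. Kleinberg, and T. Joachims. The K-armed dueling bandits problem. *JCSS*, 2012.
- Y. Yue and T. Joachims. Beat the mean bandit. *ICML*, 2011.

## A Proofs

### A.1 Proofs for Section 4.1

Write $\mathrm{kl}(p,p')$ for the relative entropy between two Bernoulli distributions. We use the standard divergence decomposition (Kaufmann et al., 2016, Lemma 1). Suppose two instances differ only in the matrix of user $d$, and the feedback coordinates are independent. Then, for every event $A$ determined at an almost surely finite stopping time,
$$
\mathrm{kl}\big(\mathbb P(A),\mathbb P'(A)\big)\le\sum_e\mathbb E[N_e]\,\mathrm{kl}_d(e).\tag{1}
$$
Here $e$ ranges over unordered pairs of distinct arms, $N_e$ counts the duels of $e$, and $\mathrm{kl}_d(e)$ is the divergence between the two laws of user $d$'s bit on $e$. By joint convexity, (1) also holds when the other users' matrices are drawn from the same prior under both laws.

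We begin with the favorite sets.

**Lemma A.1.** There exist integers $m\in[D/2,D]$ and $s\ge4$, numbers $q\in[1,\sqrt D]$ and $\ell>0$, and sets $F_1,\dots,F_m\subseteq[K]$ of size $s$ with the following property. Let $\omega_d(e)$ equal $1$, $1/q$ or $0$ according to whether $e$ has two, one or no arms in $F_d$. Then
$$
\sum_{d=1}^m\omega_d(e)\le\ell\quad\text{for every }e,\qquad\text{and}\qquad\frac{ms}\ell\ge\frac Q{70\tau}.
$$

*Proof.* Let $v=\min(\sqrt D,K/4)$. If $v<2$, take $m=\ell=D$, $q=1$ and $F_d=[K]$. Then $ms/\ell=K\ge Q/8$.

Otherwise, Bertrand's postulate gives a prime $q\in(v/2,v]$. Put $s=\lfloor K/q\rfloor\ge4$ and $k=\lceil\log_qs\rceil$. Choose $s$ distinct polynomials over $\mathbb F_q$ with degree at most $k$ and zero constant term. This is possible because $q^k\ge s$. Adding all constants to them gives $qs\le K$ polynomials, which we identify with distinct arms.

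Associate with each point $(\alpha,\beta)\in\mathbb F_q^2$ the set of these arms $f$ with $f(\alpha)=\beta$. Each such set has size $s$. Each arm lies in at most $q$ of the sets, and each pair of arms lies in at most $k$ of them.

Repeat every set $h=\lfloor D/q^2\rfloor$ times. Then $m=hq^2\ge D/2$, and we may take $\ell=h(k+2)$.

It remains to bound $k$. If $v=\sqrt D$, then $2D\le8q^2\le q^5$. If $v=K/4$, then $K\le8q\le q^4$. In both cases $k\le1+\ln K/\ln q\le5\tau$. Since $s\ge4K/(5q)$ and $q\ge\min(\sqrt D,K)/8$,
$$
\frac{ms}\ell=\frac{q^2s}{k+2}\ge\frac{4Kq}{35\tau}\ge\frac Q{70\tau}.\qquad\square
$$

In all constructions, users $d>m$ have fixed, known preferences from the class under consideration.

Define $x$ by $\sigma(x)=\frac12+\Delta$. For $\Delta\le1/4$, we have $x\le5\Delta$ and
$$
\mathrm{kl}(\tfrac12+\Delta,\tfrac12-\Delta)=2\Delta x\le10\Delta^2.\tag{2}
$$
Taylor's theorem applied to $\ln(1+e^u)$ gives, for $h\ge0$,
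$$
\mathrm{kl}(\sigma(u),\sigma(u+h))\le\frac{h^2}2\max_{[u,u+h]}\sigma'\le\frac{h^2}2\min(1,e^{-u}).\tag{3}
$$

**Proof of Theorem 4.1.**

*Instances.* For each $d\le m$, fix an arm $w_d\in F_d$. In the base matrix of user $d$, the score is $x$ on $w_d$, zero on the rest of $F_d$, and $-\ln q$ elsewhere.

Draw independent variables $z_1,\dots,z_m$. With probability $1/2$, we set $z_d=0$, and user $d$ has the base matrix. Otherwise $z_d$ is uniform on $F_d\setminus\{w_d\}$, and the score of arm $z_d$ is raised to $2x$. Every resulting instance belongs to the class in the theorem.

By (3), the divergence from $z_d=0$ to $z_d=a$ satisfies
$$
\mathrm{kl}_d(e)\le50\Delta^2\,\omega_d(e)\,\mathbf 1\{a\in e\}.\tag{4}
$$

For the second class in the theorem, the base order puts $w_d$ first, then the rest of $F_d$, and then all other arms. The alternative $z_d=a$ moves $a$ to the front. Only pairs inside $F_d$ that contain $a$ change, so (4) follows from (2). The rest of the proof applies to both classes.

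*Posterior errors.* Let $N$ be the number of duels, and assume $\mathbb EN<\infty$. Let $\mathcal H$ be the complete history, including the learner's randomness. As a function of $z$, the likelihood of $\mathcal H$ factors over users. The variables $z_d$ are therefore independent given $\mathcal H$.

Let $\theta_d$ be the posterior probability that the output for user $d$ is wrong, and put $\theta=\sum_{d\le m}\theta_d$. Correctness gives
$$
\delta\ge\mathbb E\Big[1-\prod_d(1-\theta_d)\Big]\ge\mathbb E[1-e^{-\theta}]\ge\tfrac12\,\mathbb E\min(1,\theta).
$$
Hence $\mathbb P(\theta>1)\le2\delta$ and $\mathbb E[\theta\,\mathbf 1\{\theta\le1\}]\le2\delta$.

Let $A_d$ be the event that $\theta\le1$ and the output for $d$ is $w_d$. Since $\mathbb P(z_d=0)=1/2$,
$$
\mathbb P(A_d\mid z_d=0)\ge1-2(2\delta+\delta)\ge\tfrac12 .
$$
On $A_d$, we have $\theta_d=\mathbb P(z_d\ne0\mid\mathcal H)$. It follows that $\sum_d\mathbb P(A_d,\,z_d\ne0)\le2\delta$. Consequently, the numbers $p_{d,a}=\mathbb P(A_d\mid z_d=a)$ have average at most $4\delta/m$ over the $m(s-1)$ alternatives $(d,a)$.

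*Change of measure.* We have $\mathrm{kl}(p,p')\ge p\ln(1/p')-\ln2$ and $\mathbb E[N_e\mid z_d=0]\le2\,\mathbb EN_e$. So (1) and (4) give
$$
\frac12\ln\frac1{p_{d,a}}-\ln2\le100\Delta^2\sum_{e\ni a}\omega_d(e)\,\mathbb EN_e .
$$
Sum over $(d,a)$. On the left, apply Jensen's inequality. On the right, use Lemma A.1 and the fact that each pair has two arms. This yields
$$
\frac{m(s-1)}2\ln\frac m{16\delta}\le200\Delta^2\ell\,\mathbb EN .
$$
Since $m\ge D/2$ and $\delta\le1/64$, the logarithm is at least $\frac16\ln(D/\delta)$. Lemma A.1 now gives the claimed bound on average over the prior, and hence on some instance. $\square$

For the minimax regret bounds, we need to control the information collected about a typical user.

**Lemma A.2.** Suppose each user $d\le m$ has a null matrix and $s$ alternative matrices, indexed by $z$. Suppose there are weights $\omega_d(e)\ge0$ such that $\sum_d\omega_d(e)\le\ell$ for each $e$. Suppose also that, for each $d$ and $e$, the divergences on $e$ from the null to the $s$ alternatives sum to at most $25\Delta^2\omega_d(e)$. Assume
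$$
\Delta^2\le\frac{ms}{12800\,\ell T}.
$$
Fix a learner, a product prior on the users' matrices, arrivals independent of the instance, and a round $t\le T$. Let $e_u$ be the pair played in round $u$, and define
$$
C_d=\Big\{\sum_{u<t}\omega_d(e_u)\le\frac{16\ell T}m\Big\},
$$
where self-duels have weight zero. Let $\mathbb P_{d,z}$ and $\mathbb P_{d,0}$ be the laws in which user $d$ has alternative $z$ or the null, and the other users follow the prior.

Then $\frac1m\sum_d\mathbb P(C_d^c)\le\frac1{16}$. Moreover, for any events $A_z\subseteq C_d$ determined before round $t$,
$$
\frac1s\sum_z\big|\mathbb P_{d,z}(A_z)-\mathbb P_{d,0}(A_z)\big|\le\frac18 .
$$

*Proof.* The total weight over all users and rounds is at most $\ell T$. So at most $m/16$ of the events $C_d$ fail on any history, which proves the first claim.

For the second claim, censor the feedback of user $d$. Replace the bit of round $u$ by zero whenever $\sum_{v\le u}\omega_d(e_v)>16\ell T/m$. The original and censored processes can be coupled to agree until the first censored bit. Censoring therefore does not change the probability of any $A_z$.

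The uncensored rounds have total weight at most $16\ell T/m$. By the chain rule, the divergences from the censored null law to the censored alternative laws sum to at most $400\Delta^2\ell T/m$. Pinsker's and Jensen's inequalities bound the average total variation distance by $\sqrt{200\Delta^2\ell T/(ms)}\le1/8$. $\square$

**Proof of Theorem 4.2.** Arrivals are uniform on $[m]$. In parts (a) and (c), we average over a prior, so we may assume that the learner is deterministic. Let $a_{t,d}$ be the first arm that it would play in round $t$ if user $d$ arrived.

*Part (a).* Use the sets of Lemma A.1. The null scores of user $d$ are zero on $F_d$ and $-\ln q$ elsewhere. Alternative $z\in F_d$ raises the score of $z$ to $x$. The prior chooses each $z_d$ independently and uniformly from $F_d$.

Each pair is affected by at most two alternatives. By (3), their divergences sum to at most $x^2\omega_d(e)\le25\Delta^2\omega_d(e)$. Take $\Delta^2=Q/(70\cdot12800\,\tau T)$. Then $\Delta\le1/4$, and Lemma A.2 applies.

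The events $A_z=C_d\cap\{a_{t,d}=z\}$ are disjoint, so
$$
\frac1m\sum_d\mathbb P(a_{t,d}=z_d)\le\frac1{16}+\frac1s+\frac18<\frac12 .
$$
A wrong first arm costs at least $\Delta/2$. The average regret is therefore at least $\Delta T/4=\Omega(\sqrt{QT/\tau})$.

*Part (b).* Take the Bradley–Terry instance with all $z_d=0$ from the proof of Theorem 4.1. Compare it with the instance in which only $z_d$ is changed, to $a$. Let $A$ be the event that $c_t=d$ and $a_t=w_d$ in at least $T/(4m)$ rounds.

In the alternative instance, $A$ forces regret at least $\Delta T/(8m)$. In the base instance, $A^c$ forces the same regret unless user $d$ arrives fewer than $T/(2m)$ times, which has exponentially small probability. So $\mathbb P(A^c)$ and $\mathbb P'(A)$ are both $o(T^{\alpha-1})$ for every $\alpha>0$. The left side of (1) is thus at least $(1-o(1))\ln T$.

Summing over $(d,a)$ and using (4) gives
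$$
m(s-1)(1-o(1))\ln T\le100\Delta^2\ell\sum_e\mathbb EN_e .
$$
Every duel between distinct arms costs at least $\Delta/2$, whichever user has arrived. The claim follows from Lemma A.1.

*Part (c).* Set $m=\min(D,\lfloor K/2\rfloor)$ and $s=K-m$. In the null matrix of user $d\le m$, arm $d$ beats every other arm by $\Delta$, and all other pairs tie. Alternative $z\in\{m+1,\dots,K\}$ reverses the pair $\{d,z\}$. Arm $z$ is then the unique Condorcet winner, and arm $d$ has gap $\Delta$. Independently for each user, the prior chooses the null with probability $1/2$ and a uniform alternative otherwise.

Let $\omega_d(e)=1$ if $e=\{d,z\}$ for some $z>m$, and let $\omega_d(e)=0$ otherwise. By (2), Lemma A.2 applies with $\ell=1$ and $\Delta^2=ms/(12800T)$.

Call $a_{t,d}$ a mistake if it differs from $d$ under the null, or equals $d$ under an alternative. Use the events $A_z=C_d\cap\{a_{t,d}=d\}$. The probability of a mistake is at least
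$$
\tfrac12\,\mathbb P_{d,0}(a_{t,d}\ne d)+\tfrac12\Big(\mathbb P_{d,0}(C_d,\,a_{t,d}=d)-\tfrac18\Big)
\ \ge\ \tfrac12\Big(\tfrac78-2\,\mathbb P(C_d^c)\Big).
$$
Its average over $d$ is at least $3/8$. Each mistake costs at least $\Delta/2$, so the average regret is $\Omega(\sqrt{msT})$. Finally, $ms\ge K\min(D,K)/6$.

The expected regret is continuous in the preference probabilities. The bound therefore persists if the ties of $z$ are replaced by sufficiently small strict wins. $\square$

### A.2 Proofs for Section 4.2

**Proof of Theorem 4.3.**

*Number of pairs.* After a pair is processed, no candidate set contains both of its arms. Hence no pair is selected twice.

Let $\Phi=\sum_d(|S_d|-1)$. A step decreases $\Phi$ by the number $h\ge1$ of sets that contain the selected pair. Averaging over all pairs and applying the Cauchy–Schwarz inequality gives
$$
h\ge\frac{\sum_d|S_d|(|S_d|-1)}{K(K-1)}\ge\frac{\Phi^2}{DK^2}.
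$$
As long as $\Phi$ stays positive, each step therefore increases $1/\Phi$ by at least $1/(DK^2)$. After $\lceil K\sqrt D\rceil$ steps, we have $\Phi\le K\sqrt D$. At most $K\sqrt D$ further steps are possible.

*Correctness.* Draw in advance $n$ feedback vectors for every pair. By Hoeffding's inequality, $a_d^*$ wins at most half of its $n$ duels against a fixed opponent with probability at most $e^{-2n\Delta^2}\le\delta/(KD)$. A union bound over users and opponents shows that, with probability at least $1-\delta$, no winner is deleted.

*Unknown $\Delta$.* Examine the selected pair after $2^i$ duels, for $i=1,2,\dots$ Use confidence intervals of radius
$$
\sqrt{\frac{\ln(2K^2Di^2/\delta)}{2^{i+1}}}.
$$
Stop when the interval excludes $1/2$ for every user whose candidate set contains the pair. By Hoeffding's inequality and a union bound over pairs, users and $i$, all intervals are valid with probability at least $1-\delta$. On this event, every deletion is correct, and the test stops once the radius is below $\Delta/2$. This takes $O(\Delta^{-2}[\ln(KD/\delta)+\ln\ln(e/\Delta)])$ duels per pair. $\square$

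**Very Few Users.** Let $U_a=\{d:a\in S_d\}$. Since $h$ is the largest size of an intersection $U_a\cap U_b$ with $a\ne b$, the sets $U_a$ of size greater than $h$ are distinct. Thus $\Phi\le hK+D2^D$.

While $\Phi-D2^D$ is positive, each step therefore multiplies it by at most $1-1/K$. After $\lceil K\ln D\rceil$ steps, we have $\Phi\le K+D2^D$. If $K\ge D2^D$, the algorithm selects at most $K\ln D+2K+1$ pairs.

### A.3 Proofs for Section 4.3

We first bound the number of duels played in an epoch.

**Lemma A.3.** On every execution, at most $30Qn_r$ entries of epoch $r$ are played.

*Proof.* If an iteration does not end the epoch, then $|S|$ shrinks by a factor of at least $\rho$, and the size class strictly decreases. So each user visits each pair $(r,j)$ at most once.

A user in class $j$ requests at most $\rho^{j+1}n_r$ entries. The $K$ lists of that class contain at most $3K^2\rho^{-j}n_r$ entries in total. The number of entries played in class $j$ is therefore at most
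$$
n_r\min\{D\rho^{j+1},\,3K^2\rho^{-j}\}.
$$

Let $s_0=K/\sqrt D$, and note that $\sum_{i\ge0}\rho^{-i}=7$. Classes with $\rho^j<s_0$ exist only if $D<K^2$, and they contribute at most $7\rho Ds_0n_r\le9Qn_r$. The other classes contribute at most $21K^2n_r/\max(s_0,1)=21Qn_r$. $\square$

Fix a user and omit the index $d$. For a candidate set $S$, define
$$
\mu(a)=\frac1{|S|}\sum_{b\in S}M(a,b).
$$
Call an iteration of epoch $r$ *accurate* if $|\hat\mu(a)-\mu(a)|\le\epsilon_r/12$ for all $a\in S$.

**Lemma A.4.** With probability at least $1-\delta_r$, every iteration of epoch $r$ is accurate for every user.

*Proof.* Draw all lists in advance, and attach to each entry an independent feedback vector for its duel. This does not change the law of the interaction, since each entry is played at most once and its vector stays hidden until then. Each user's sequence of candidate sets is a function of these data. The arrivals determine only how far along this sequence the user gets.

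A user visits the pairs $(r,j)$ in order of increasing $r$ and, within an epoch, decreasing $j$. Whether the user visits $(r,j)$, and with which set $S$, depends only on earlier lists. Condition on those lists, and fix $a\in S$.

The number of entries of $L(r,j,a)$ that lie in $S$ is binomial with mean at least $2n_r$. It is smaller than $n_r$ with probability at most $e^{-n_r/4}\le\delta_r/(2DK^2)$.

Now extend the list indefinitely. Its first $n_r$ entries in $S$ are independent and uniform on $S$. By Hoeffding's inequality, their centered average differs from $\mu(a)$ by more than $\epsilon_r/12$ with probability at most $2e^{-n_r\epsilon_r^2/72}\le\delta_r/(2DK^2)$.

A union bound over $D$ users, $K$ arms and at most $K$ attainable size classes completes the proof. $\square$

**Lemma A.5.** Suppose all iterations of a user are accurate. Then the winner is never removed. All candidates have gap at most $2\epsilon_r$ during epoch $r$, and at most $\epsilon_r$ when that epoch ends.

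*Proof.* We first show that, for all arms $a$ and $b$,
$$
M(a,b)\le g(b)\qquad\text{and}\qquad g(a)\le2g(b)-M(a,b).\tag{5}
$$
If $a\succeq b$, strong stochastic transitivity gives $\max\{g(a),M(a,b)\}\le g(b)$, which implies both inequalities. If $b\succeq a$, then $M(a,b)\le0\le g(b)$, and the triangle inequality gives $g(a)\le g(b)-M(a,b)$. This proves (5).

Write $\mu^*=\mu(a^*)$, which is the average gap in $S$. Averaging (5) over $b\in S$, and using $M(a,b)=-M(b,a)\ge-g(a)$, gives
$$
-g(a)\le\mu(a)\le\mu^*,\qquad g(a)\le2\mu^*-\mu(a).\tag{6}
$$

We now argue by induction over iterations. Initially, all gaps are at most $1/2=2\epsilon_1$. Consider an iteration of epoch $r$ in which $a^*\in S$ and all gaps in $S$ are at most $2\epsilon_r$. Put $\xi=\epsilon_r/12$.

By accuracy and (6), we have $\hat\mu(a^*)\ge\max_{b\in S}\hat\mu(b)-2\xi$, so $a^*\in S'$. Also, every $a\in S'$ satisfies $\mu(a)\ge\mu^*-4\xi$.

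Suppose that $\max_b\hat\mu(b)>7\xi$. Then every $a\in S'$ has $\mu(a)>4\xi=\epsilon_r/3$. Every other arm of $S$ has $\mu(a)\ge-2\epsilon_r$ by (6). Skew-symmetry gives $\sum_{a\in S}\mu(a)=0$, so
$$
|S'|\,\frac{\epsilon_r}3\le2\epsilon_r\big(|S|-|S'|\big).
$$
Thus $|S'|\le|S|/\rho$, and the epoch does not end.

When the epoch does end, we therefore have $\max_b\hat\mu(b)\le7\xi$, and hence $\mu^*\le8\xi$. By (6), every $a\in S'$ then has
$$
g(a)\le\mu^*+4\xi\le\epsilon_r=2\epsilon_{r+1}.
$$
This completes the induction. $\square$

**Proof of Theorem 4.4.**

*Part (a).* We have $\sum_{r\le r_0}\delta_r\le\delta$ and $\epsilon_{r_0}\le\epsilon$. Correctness follows from Lemmas A.4 and A.5. By Lemma A.3, the number of duels is at most
$$
30Q\sum_{r\le r_0}n_r=O\Big(Q\sum_{r\le r_0}4^r\big[\ln(KD/\delta)+r_0-r\big]\Big)=O\Big(\frac Q{\epsilon^2}\ln\frac{KD}\delta\Big).
$$

*Part (b).* All iterations are accurate except with probability at most $1/T$. The exceptional event contributes at most $1$ to the regret.

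Suppose all iterations are accurate. A user with one remaining arm incurs no regret. When an entry of epoch $r$ is played, both of its arms lie in the arriving user's candidate set. By Lemma A.5, that round costs at most $2\epsilon_r$. For every $\epsilon\in(0,1]$, Lemma A.3 therefore gives
$$
R_T\le1+2\epsilon T+\sum_{r:\,\epsilon_r>\epsilon}60Qn_r\epsilon_r
=O\Big(\epsilon T+\frac Q\epsilon\ln\frac{KDT}\epsilon\Big).
$$
Take $\epsilon=\sqrt{Q\ln(KDT)/T}$. If this value exceeds $1$, the claimed bound follows from $R_T\le T$.

Under Assumption 3.1, only the winner survives an epoch with $\epsilon_r<\Delta$. So only epochs with $\epsilon_r\ge\Delta/2$ are played. Summing $60Qn_r\epsilon_r$ over these epochs gives $O(Q\ln(KDT/\Delta)/\Delta)$. $\square$

### A.4 Proofs of the Remaining Claims

**Regret without Transitivity.** Running the algorithm of Saha and Gaillard (2022) separately for each user gives regret $\tilde O(\sqrt{KT_d})$ for a user who arrives $T_d$ times. For arrivals chosen independently of the play, the total is $\tilde O(\sqrt{KDT})$.

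For $D>K$, we apply the optimistic equilibrium argument of Saha and Krishnamurthy (2022) with shared counts. Let $\hat M_d$ be the empirical skew-symmetric matrix, set to zero on unplayed pairs. Define $U_d=\hat M_d+\gamma$, where $\gamma(a,a)=0$ and
$$
\gamma(a,b)=\sqrt{\frac{\ln(2DK^2T^2)}{2\max(1,N_{\{a,b\}})}}\qquad(a\ne b).
$$
With probability at least $1-1/T$, we have $U_d\ge M_d$ for all users and rounds.

When user $d$ arrives, draw $(a,b)$ from a coarse correlated equilibrium of the two-player game with payoffs $U_d(a,b)$ and $U_d(b,a)$. Neither player gains by deviating to $a_d^*$. Whenever $U_d\ge M_d$, this gives
$$
\mathbb E[g_d(a)+g_d(b)]\le\mathbb E[U_d(a,b)+U_d(b,a)]=2\,\mathbb E\,\gamma(a,b).
$$
By the Cauchy–Schwarz inequality, the bonuses of the played pairs sum to $O(K\sqrt{T\ln(KDT)})$. Together, the two algorithms match Theorem 4.2(c) up to logarithmic factors.

**Bounded Scores.** For the lower bound, apply Theorem 4.1 to $\min(D,\lfloor e^{2(B-3)}\rfloor)$ of the users, and give the other users known preferences.

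For the upper bound, duel every arm against arm $1$ a total of $O(e^B\Delta^{-2}\ln(KD/\delta))$ times. Every win or loss probability is at least $e^{-B}/2$. By the multiplicative Chernoff bound, with probability at least $1-\delta$ all these probabilities are estimated within relative error $\Delta/4$. Each difference $u_d(a)-u_d(1)$ is then estimated within $\Delta$.

A winner's score exceeds all other scores of that user by at least $4\Delta$, so these estimates identify every winner. Taking the cheaper of this procedure and Algorithm 1 proves the claim.
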